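# The Cost of Common Randomness in Iterative Monte Carlo Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study iterative Monte Carlo algorithms that reuse the same $N$ independent seeds in every step, with each seed producing one sample. In one dimension the Kolmogorov-Smirnov error is $O(N^{-1/2})$ for all distributions simultaneously. We show that in any fixed dimension $d\ge3$ the best rate, over all ways of turning a seed into a sample, is $N^{-1/d}$. The loss occurs in actual iterations: for large $N$, a single contraction eventually traps every accurate sampler at this distance from its fixed point. On $\{0,1\}^d$ the required sample size is exponential in $d$, and exact samplers that depend stably on the distribution can fail after one iteration. The bounds for arbitrary samplers come from the minimax log-loss risk of the family being sampled. For any finite family with second moments, we also characterize the best asymptotic error of the sample mean, up to factors depending on $d$, by chaining in Wasserstein distance.

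## 1 Introduction

Many computations in statistics and machine learning require samples from a distribution that changes as the computation proceeds. A standard device is to draw the underlying random numbers once and reuse them. It appears in simulation (Glasserman & Yao, 1992), in estimation by simulated moments (Pakes & Pollard, 1989), in policy search (Ng & Jordan, 2000), and in variational inference (Giordano et al., 2024).

Lafferty and Wasserman (2001), who credit the suggestion to Robins, use such *common randomness* to analyze a stochastic Blahut-Arimoto algorithm for reference priors. Their argument applies to any Lipschitz iteration $p^{(n+1)}=T[p^{(n)}]$ on the distributions over a finite ordered set. For a contraction, it gives a sample size that depends on neither the size of the set nor the number of steps. They anticipate extensions to continuous parameters and to Markov chain Monte Carlo (MCMC), and they name high-dimensional inference as the main application.

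Their proof relies on inverting a distribution function. In several dimensions there are many substitutes for inversion, including rejection, sequential conditioning and optimal transport. Ng and Jordan (2000) showed that a badly chosen simulator can destroy uniform convergence. Li and Anantharam (2019) and Sixta and Rosenthal (2026) study how well common random numbers couple distributions two at a time. These results leave open what the *best* simulator achieves over a whole family, or along an iteration.

In this paper we answer that question for samplers that compute each sample from its own seed. For fixed $d\ge3$, an error of $\epsilon$ for all contractions with a given constant, and for all numbers of steps, requires order $\epsilon^{-d}$ seeds, and that many suffice. Fresh randomness needs only $O(d/\epsilon^2)$ samples per step to reach expected error $\epsilon$ at any given time. The obstruction is the quantity that the Blahut-Arimoto algorithm computes. If a family has large channel capacity, then a fixed set of seeds must be able to produce many different samples, and some of those samples must be biased.

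Section 2 gives the definitions, and Section 3 presents a sampler. Section 4 proves that its rate is optimal for $d\ge3$, gives the high-dimensional lower bounds, and treats general finite families. Section 5 contains examples. They show that no exact sampler has a uniform root-$N$ rate in the plane, and that for some tests of VC dimension two no exact sampler is even uniformly consistent.

## 2 Samplers and Common Randomness

Let $\Delta$ be the set of distributions on $\Theta\subset[0,1]^d$. Write $O_x=\{\theta:\theta_i\le x_i\text{ for all }i\}$. The *Kolmogorov-Smirnov distance* is
$$\|p-q\|=\sup_x|p(O_x)-q(O_x)|.$$
Let $m(p)$ be the mean vector of $p$. Integrating the marginal distribution functions gives $|m(p)-m(q)|_\infty\le\|p-q\|$.

A *sampler* consists of a random seed $U$, with law $\lambda$ on an arbitrary space, and a measurable $\Theta$-valued map $F(p,\cdot)$ for each $p$. It is *exact* if $F(p,U)$ has law $p$. It is *$\tau$-accurate* if this law is within $\tau$ of $p$ in total variation. We place no limit on its running time and assume no regularity in $p$. For example, $U$ may be the stream of random numbers that drives one MCMC run.

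Given independent seeds $U_1,\dots,U_N$, put
$$\tilde p=\frac1N\sum_{j=1}^N\delta_{F(p,U_j)}.$$
We consider two errors, using outer expectation where needed:
$$\kappa_N(F)=E\sup_{p\in\Delta}\|\tilde p-p\|,\qquad \mu_N(F,\mathcal P)=E\sup_{p\in\mathcal P}|m(\tilde p)-m(p)|_\infty .$$
Thus $\mu_N\le\kappa_N$.

A map $T:\Delta\to\Delta$ is a *$\beta$-contraction* if $\|T[p]-T[q]\|\le\beta\|p-q\|$, where $0<\beta<1$. The exact iteration and its stochastic version are
$$p^{(n+1)}=T[p^{(n)}],\qquad q^{(n+1)}=T[\tilde q^{(n)}],\qquad q^{(0)}=p^{(0)}.$$
The same seeds are used in every step. As Lafferty and Wasserman observed, the triangle inequality and induction give
$$\sup_n\|\tilde q^{(n)}-p^{(n)}\|\le\frac1{1-\beta}\sup_p\|\tilde p-p\|.\tag{1}$$
For $d=1$, inversion and the Dvoretzky-Kiefer-Wolfowitz inequality give $\kappa_N=O(N^{-1/2})$.

For comparison, suppose that fresh exact samples are drawn in each step. The sets $O_x$ have VC dimension at most $d$. The same recursion therefore bounds the expected error at each fixed $n$ by $C\sqrt{d/N}/(1-\beta)$.

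Throughout, $c$ and $C$ are positive constants that may change from line to line. They are absolute unless we say otherwise.

## 3 A Dyadic Sampling Algorithm

Let $\Theta=[0,1]^d$, and let $P_1,\dots,P_d$ be the marginal distribution functions of $p$. By Sklar's theorem there is a distribution $\nu$ with uniform marginals, a *copula* of $p$, such that $p(O_x)=\nu(O_y)$ whenever $y_i=P_i(x_i)$ for all $i$. The algorithm in Figure 1 applies inversion to $\nu$ along a space-filling order. Such orders are familiar in quasi-Monte Carlo (Gerber & Chopin, 2015; He & Owen, 2016).

---

**Dyadic sampler**

*Input:* A distribution $p$ with copula $\nu$, and a uniform seed $U\in[0,1)$

*Initialize:* Assign the interval $[0,1)$ to the cube $[0,1]^d$

*Iterate:*

1. Split the current cube into its $2^d$ dyadic children $Q$
2. Split its interval into consecutive half-open intervals $I_Q$ of lengths $\nu(Q)$
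3. Move to the child with $U\in I_Q$

*Output:* $F_i(p,U)=\min\{x\in[0,1]:P_i(x)\ge Y_i\}$, where $Y=Y(U)$ is the common point of the closures of the cubes visited

---

Figure 1: A sampler that attains the optimal rate for $d\ge3$

At every level, the cube $Q$ is visited with probability $\nu(Q)$, so $Y$ has law $\nu$. Moreover, $F(p,U)\in O_x$ if and only if $Y\in O_y$. Hence the sampler is exact.

## 4 Analysis of Common Randomness

We first bound the error of the dyadic sampler. We then prove a lower bound for all samplers and transfer it to iterations. The last subsection treats general finite families.

### 4.1 Using a box count

**Theorem 1.** *The dyadic sampler satisfies $\kappa_N\le C_dN^{-1/d}$ for $d\ge3$, and $\kappa_N\le CN^{-1/2}\ln(2N)$ for $d=2$.*

*Proof.* Constants in this proof depend on $d$. Let $\lambda_N$ be the empirical measure of the seeds. Then
$$\tilde p(O_x)-p(O_x)=(\lambda_N-\lambda)(G),\qquad G=\{u:Y(u)\in O_y\}.$$
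We show that all the sets $G$ lie in one box-counting class, of the kind used by Scott and Nowak (2006).

Call a dyadic cube *cut* if its closure meets one of the hyperplanes $\{z_i=y_i\}$. If $Q$ is not cut, then $1_G$ is constant on $I_Q$. The cut cubes of level $j$ lie in at most $2d$ slabs of width $2^{-j}$. There are thus at most $C2^{j(d-1)}$ of them. Since $\nu$ has uniform marginals, their total mass is at most $C2^{-j}$.

Take the cut cubes of level $j$, together with the uncut children of cut cubes of smaller level. Their intervals partition $[0,1)$ into at most $C2^{j(d-1)}$ pieces.

Now consider the fixed grid of intervals of length $2^{-jd}$, which we call generation $j$. Call such an interval *mixed* if $1_G$ is not constant on it. A mixed interval either contains an endpoint of a piece or lies inside $I_Q$ for a cut cube $Q$ of level $j$. Generation $j$ therefore has at most $C2^{j(d-1)}$ mixed intervals.

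Label $[0,1)$, and each child of a mixed interval, as inside $G$, outside $G$, or mixed. In breadth-first order, the labels up to generation $j$ form a word of length at most $C2^{j(d-1)}$. This word determines the union $E_j$ of the generation-$j$ intervals labeled inside, and the union $B_j$ of the mixed ones.

Consequently $E_j$ and $B_j$ belong to a class $\mathcal E_j$ that does not depend on $p$ or $x$. This class has $\ln|\mathcal E_j|\le C2^{j(d-1)}$, and its members have length at most $C2^{-j}$. Let $Z_j=\max_{A\in\mathcal E_j}|(\lambda_N-\lambda)(A)|$. Bernstein's inequality gives
$$EZ_j\le C\left(\sqrt{2^{j(d-2)}/N}+2^{j(d-1)}/N\right).$$

The set $G$ is the disjoint union of $E_0,\dots,E_J$ and a subset of $B_J$. Hence
$$|(\lambda_N-\lambda)(G)|\le\sum_{j\le J}Z_j+Z_J+C2^{-J}.$$
Take $J=\lfloor d^{-1}\log_2N\rfloor$ and sum the bounds on $EZ_j$. □

### 4.2 Using channel capacity

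For $V=\{0,\dots,k\}$ and $t>0$, define
$$\zeta_k(t)=\max_{z\in V}\sum_{v\in V}e^{-t|v-z|}.$$
Then $\zeta_1(t)=1+e^{-t}$, and $\zeta_k(t)\le\coth(t/2)$ for every $k$. The case $k=1$ of the next lemma is due to Barvinok and Samorodnitsky (2001).

**Lemma 2.** *For nonempty $A\subset V^n$, let $b(A)=E\max_{a\in A}\sum_j\sigma_ja_j$, where the $\sigma_j$ are independent uniform signs. Then*
$$\ln|A|\le t\,b(A)+n\ln\zeta_k(t).$$

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Let $A_v\subset V^{n-1}$ be the nonempty sections of $A$, indexed by the last coordinate. For $v\ge w$, choose the last coordinate to be $v$ when $\sigma_n=1$ and $w$ otherwise. This gives
$$2b(A)\ge b(A_v)+b(A_w)+v-w.$$

So the numbers $r_v=b(A)-b(A_v)$ are nonnegative, and the intervals $[v-r_v,v+r_v]$ meet pairwise. They therefore have a common point $z\in[0,k]$, and
$$\sum_ve^{-tr_v}\le\sum_{v\in V}e^{-t|v-z|}\le\zeta_k(t).$$
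The last step holds because the middle sum is convex in $z$ between consecutive integers. By induction,
$$|A|=\sum_v|A_v|\le\zeta_k(t)^{n-1}e^{tb(A)}\sum_ve^{-tr_v}\le\zeta_k(t)^ne^{tb(A)}.\qquad\square$$

For a finite family $\mathcal P$, let $R_n$ be the capacity, in nats, of the channel from $p\in\mathcal P$ to $(F(p,U_j))_{j\le n}$. For exact samplers $R_n$ does not depend on $F$. It is then the minimax cumulative log-loss risk of $\mathcal P$ for $n$ observations (Haussler, 1997).

**Theorem 3.** *Let $\Theta=\{0,1/k,\dots,1\}^d$. For every sampler, every finite family $\mathcal P$ and every $t>0$,*
$$\frac{R_{2N}}{2Nd}\le tk\left(\mu_N(F,\mathcal P)+\frac2{\sqrt N}\right)+\ln\zeta_k(t).$$

*Proof.* Draw seeds $\mathbf U=(U_1,\dots,U_{2N})$, and independently draw $p$ from any prior on $\mathcal P$. Let $X=(F(p,U_j))_{j\le2N}$. For each coordinate $i$, let
$$A_i=\{(kF_i(q,U_j))_{j\le2N}:q\in\mathcal P\}\subset V^{2N}.$$
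As in the converse theorem for channel simulation (Bennett et al., 2002),
$$I(p;X)\le I(p;X,\mathbf U)=I(p;X\mid\mathbf U)\le H(X\mid\mathbf U)\le\sum_{i=1}^dE\ln|A_i|.$$

It remains to bound $Eb(A_i)$. Put
$$s_r=E\max_{q\in\mathcal P}\Big|\sum_{j\le r}\big(F_i(q,U_j)-m_i(q)\big)\Big|.$$
Then $s_N\le N\mu_N$ and $|s_r-s_N|\le|r-N|$. Let $r$ be the number of positive signs among $\sigma_1,\dots,\sigma_{2N}$. Center each term at $m_i(q)$, and separate the positive signs from the negative ones. This yields
$$\frac{Eb(A_i)}k\le E\big[s_r+s_{2N-r}+2(r-N)_+\big]\le2N\mu_N+3\sqrt{N/2}.$$
Now apply Lemma 2 and maximize over the prior. □

**Corollary 4.** *Let $F$ be an exact sampler on $\{0,1\}^d$, and let $h$ be the binary entropy in bits. If $\rho=\mu_N(F,\Delta)+2/\sqrt N$ is at most $1/2$, then*
$$N\ge\frac{2^{d(1-h(\rho))}}{3d}.$$

*Proof.* Put $n=2N$, and let $p$ be the empirical measure of $nd$ independent uniform points. Generate a sample $X$ of size $n$ from $p$ by choosing indices of these points. On average at least $n(1-1/(2d))$ of the indices are distinct. Conditioning on the indices gives $H(X)\ge n(d-1/2)$ bits, while $H(X\mid p)\le n\log_2(nd)$ bits.

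Apply Theorem 3 with $k=1$. Since $\inf_t\{t\rho+\ln(1+e^{-t})\}=h(\rho)\ln2$, we obtain $d\,h(\rho)\ge d-\frac12-\log_2(2Nd)$. □

Thus controlling just the $d$ marginal frequencies takes almost as many seeds, on the exponential scale, as there are points in $\Theta$. The base 2 is sharp. Under inversion in any order, each event pulls back to a union of at most $2^d$ intervals, so $\kappa_N\le C\sqrt{2^d/N}$.

### 4.3 Using a code to trap the iteration

One might hope that (1) is wasteful, and that a contraction never reaches the distributions on which the seeds behave badly. The next theorem rules this out. The contraction in it does not depend on the sampler.

**Theorem 5.** *Fix $0<\beta<1$. In each case below there are a $\beta$-contraction $T$, with fixed point $p^\star$, and a starting point $p^{(0)}$ with the following property. For every $\tau$-accurate sampler, with probability at least $0.99$, the sequence $\tilde q^{(n)}$ is eventually constant and its limit is at distance at least $\epsilon$ from $p^\star$.*

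*(a) Here $d\ge3$, $N\ge N_0(d,\beta)$, $\Theta$ is a suitable finite grid in $[0,1]^d$, $\tau=1/16$, and $\epsilon=c_d(\beta/N)^{1/d}$.*

*(b) Here $d\ge d_0(\beta)$, $N_0\le N\le2^{d/5}$, $\Theta=\{0,1\}^d$, and $\tau=2^{-d/8}$. The constants $\epsilon>0$ and $N_0$ are absolute.*

Part (a), Theorem 1 and (1) together show that the optimal error of the iteration has order $N^{-1/d}$ for fixed $d\ge3$ and $\beta$. We first show that a contraction can respond to its sample in an arbitrary way, provided its outputs are close together.

**Lemma 6.** *Let $\Theta$ be finite and $u\in\Delta$. Let $\Psi$ map each $N$-point empirical measure $r$ to a distribution with $\|\Psi(r)-u\|\le\eta$. Then $\Psi$ extends to a $2N\eta$-Lipschitz map $T:\Delta\to\Delta$ whose values lie within $\eta$ of $u$.*

*Proof.* Define
$$T[q]=u+\sum_r\big(1-2N\|q-r\|\big)_+\big(\Psi(r)-u\big).$$
Distinct empirical measures are at least $1/N$ apart. So at most one coefficient is nonzero, and $T[q]$ is a convex combination of $u$ and one $\Psi(r)$.

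If the nonzero coefficients at $q$ and $q'$ involve at most one $r$, the Lipschitz bound is immediate. If they involve $r\ne r'$, then
$$\|T[q]-T[q']\|\le2N\eta\big(1/N-\|q-r\|-\|q'-r'\|\big)\le2N\eta\|q-q'\|.\qquad\square$$

*Proof of Theorem 5.* Let $u$ be uniform on $\Theta=\{0,1/k,\dots,1\}^d$. In each case we will find $\gamma\le1/8$ and sets $S_1,\dots,S_L$, with $L=\lceil(4\gamma)^{-N/8}\rceil$, whose uniform distributions $p_l$ satisfy
$$\|p_l-u\|\le\frac\beta{2N},\qquad p_l(S_{l'})+\tau\le\gamma\quad(l\ne l').\tag{2}$$
We first show that this suffices.

*Decoding.* Let $\mathcal D$ be the event that $\tilde p_l(S_l)>1/2$ and $\tilde p_l(S_{l'})<1/2$ for all $l\ne l'$. Each of these $L^2$ requirements fails with probability at most $2^N\gamma^{N/2}$. Hence
$$\Pr(\mathcal D^c)\le4(4\gamma)^{N/4}\le4\cdot2^{-N/4}.$$
On $\mathcal D$ the sample identifies $l$. For $N$ above an absolute constant, Fano's inequality gives $R_{2N}\ge\frac12\ln L$ for the family $\{p_l\}$.

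*A biased sample.* Choose $a$ with $0<a\le\ln(1/(4\gamma))/(32d)$, so that $R_{2N}/(2Nd)\ge a$. Define $t$ by $\ln\coth(t/2)=a/2$, and put $\epsilon=a/(8tk)$. Suppose that $\epsilon\sqrt N\ge3$. Theorem 3 gives
$$\mu_N\ge4\epsilon-2/\sqrt N\ge3\epsilon.$$
Changing one seed changes the maximal error of the means by at most $1/N$. By the bounded differences inequality, with probability at least $1-e^{-18}$ some $l$ has $\|\tilde p_l-p_l\|\ge2\epsilon$.

*The contraction.* If exactly one $l$ has $r(S_l)>1/2$, set
$$\Psi(r)=\begin{cases}p_l&\text{if }\|r-p_l\|\ge2\epsilon,\\ p_{l+1}&\text{otherwise,}\end{cases}$$
with indices modulo $L$. For all other $r$, set $\Psi(r)=p_1$. Lemma 6 extends $\Psi$ to a $\beta$-contraction.

Start at $p^{(0)}=p_1$. On the two events above, the iteration visits $p_1,p_2,\dots$ and stays at the first $p_l$ whose sample has error at least $2\epsilon$. Since $\|p_l-p^\star\|\le\beta/N\le\epsilon$, the conclusion follows.

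*Construction for (a).* Let $K=\lceil(10N/\beta)^{1/d}\rceil$ and $k=32K-1$. Divide the grid into $M=K^d$ cubical blocks, and identify each block with $\mathbb Z_{32}^d$. For a word $w\in\mathbb Z_{32}^M$, let $S_w$ contain the points of each block $b$ whose coordinates sum to $w_b$ modulo 32.

Under $p_w$, each block has mass $1/M$, and within a block any $d-1$ coordinates are jointly uniform. So $p_w$ and $u$ agree on the part of $O_x$ in a block unless $O_x$ properly splits all $d$ sides of that block. This happens for at most one block. Therefore $\|p_w-u\|\le1/M$.

The number $p_w(S_{w'})$ is the fraction of positions at which $w$ and $w'$ agree. By Chernoff's bound, a uniform word agrees with a given word in more than $M/16$ positions with probability at most $e^{-M/96}$. Greedy selection thus gives at least $e^{M/96}\ge2^{N/8}$ words with pairwise agreement at most $1/16$.

This proves (2) with $\gamma=1/8$. Take $a=\ln2/(32d)$. Then $\epsilon\ge c_d(\beta/N)^{1/d}$, and $\epsilon\sqrt N\to\infty$ because $d\ge3$.

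*Construction for (b).* Let $k=1$, $M=\lceil2^{d/2}\rceil$ and $\gamma=3\cdot2^{-d/8}$. Let $S$ be a uniformly chosen $M$-subset of $\Theta$. Hoeffding's inequality for sampling without replacement gives
$$\Pr\big(\|p_S-u\|>\sqrt{d/M}\big)\le2^{d+1}e^{-2d}.$$
For any fixed $M$-subset $S'$, it also gives
$$\Pr\big(|S\cap S'|/M>2\cdot2^{-d/8}\big)\le\exp(-2\cdot2^{d/4}).$$
For large $d$ we have $\sqrt{d/M}\le\beta/(2N)$ and $\ln L\le Nd\le2^{d/4}$. The sets can therefore be chosen one at a time to satisfy (2). For large $d$ we may take $a=1/500$, so $\epsilon$ is absolute. Finally, choose $N_0$ large enough that $\epsilon\sqrt{N_0}\ge3$. □

### 4.4 Using decoys to force failure in one step

The search in Theorem 5 can take exponentially many steps. Some delay is unavoidable, since a sampler may assign independent randomness to each distinct $p$ and so imitate fresh sampling. Such a sampler gives up the usual purpose of common randomness, which is that nearby distributions produce nearby samples.

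Call a sampler on $\{0,1\}^d$ *stable* if $F(p,U)$ and $F(q,U)$ differ in at most $d/20$ coordinates on average whenever $p$ and $q$ are within $2^{-d/200}$ in total variation. For large $d$ this weak condition holds for correlated rejection sampling, where the probability of any disagreement is at most twice the total variation distance (Kleinberg & Tardos, 2002). The following result is in the spirit of lower bounds for adaptive data analysis (Hardt & Ullman, 2014).

**Theorem 7.** *Let $0<\beta<1$, $d\ge d_0(\beta)$ and $N\le2^{d/250}$. For every stable exact sampler on $\{0,1\}^d$, there are a $\beta$-contraction and a starting point such that*
$$E\|\tilde q^{(1)}-p^{(1)}\|\ge1/15.$$

*Proof.* All limits are as $d\to\infty$. Let $M=\lceil2^{d/50}\rceil$. There is a set $S$ of $M$ points such that every ordered pair $x\ne x'$ in $S$ has $x_i=0$ and $x_i'=1$ for at least $d/8$ coordinates. Indeed, independent uniform points fail this with probability at most $M^2e^{-d/32}=o(1)$.

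Let $p=p^{(0)}$ be uniform on $S$. For $B\subset S$, let $p_B$ be uniform on $S\setminus B$ if $|B|\le3\sqrt M$, and let $p_B=p$ otherwise. Every $p_B$ is within $\eta=3M^{-1/2}$ of $p$ in total variation. For large $d$ we have $\eta\le\min\{2^{-d/200},\beta/(2N)\}$.

Choose a coordinate $\iota$ uniformly. Independently, form a set $D$ of decoys by including each point of $S$ with probability $s=M^{-1/2}$. Define
$$\Psi(r)=p_{D\cup B(r)},\qquad B(r)=\{x\in S:r(\{x\})>0,\ x_\iota=0\}.$$
For each value of $(D,\iota)$, Lemma 6 with $u=p$ extends $\Psi$ to a $\beta$-contraction. We compare $X=F(p,U_1)$ with $X'=F(\Psi(\tilde p),U_1)$.

Condition on $\iota$ and $U_1$. Each other seed independently adds at most one point to $D$, choosing $x$ with some probability $w_x\le1/M$. After one such addition, the likelihood ratio with respect to the law of $D$, evaluated at a set $B$, is
$$1+\sum_xw_x\big(1_{\{x\in B\}}/s-1\big).$$
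Its variance is at most $1/(sM)=M^{-1/2}$. By the triangle inequality and data processing, all the additions together change the law of $D$ by at most $NM^{-1/4}=o(1)$ in total variation.

At a cost of $o(1)$, we may therefore replace $X'$ by $F(p_D,U_1)$ when $X_\iota=1$, and by $F(p_{D\cup\{X\}},U_1)$ when $X_\iota=0$. These two vectors and $X$ are jointly independent of $\iota$.

By stability, coordinate $\iota$ changes from 1 to 0 with probability at most $1/20$. By exactness, applied to the finitely many $p_B$, the second vector lies in $S\setminus\{X\}$ with probability $1-o(1)$. So coordinate $\iota$ changes from 0 to 1 with probability at least $1/8-o(1)$. By symmetry among the seeds,
$$E\big[m_\iota(\tilde q^{(1)})-m_\iota(p)\big]\ge3/40-o(1).$$
Fix a value of $(D,\iota)$ for which this holds, and use $\|p^{(1)}-p\|\le\eta=o(1)$. □

### 4.5 Using the Wasserstein distance

An algorithm may only visit a restricted family $\mathcal P$. We now determine the best asymptotic error of the sample mean on such a family, allowing $\Theta=\mathbb R^d$. This covers any $d$ square-integrable test functions, by passing to their joint law.

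Let $W_2$ be the quadratic Wasserstein distance. For a finite metric space, Talagrand's functional is
$$\gamma_2=\inf\max_p\sum_{n\ge0}2^{n/2}\operatorname{diam}A_n(p).$$
The infimum is over successively finer partitions with one cell at level 0 and at most $2^{2^n}$ cells at level $n$, and $A_n(p)$ is the cell containing $p$.

**Theorem** *(Talagrand, 2014). The expected maximum of a finite centered Gaussian process is within absolute constant factors of $\gamma_2$ for the $L^2$ distance of the process.*

**Theorem 8.** *Let $\mathcal P$ be a finite family on $\mathbb R^d$ with finite second moments. Let $\mathcal P^\circ$ consist of $\delta_0$ and the members of $\mathcal P$ translated to have mean zero. For every exact sampler, $w(F)=\lim_N\sqrt N\mu_N(F,\mathcal P)$ exists, and*
$$\frac cd\,\gamma_2(\mathcal P^\circ,W_2)\le\inf_Fw(F)\le C\sqrt{\ln(2d)}\;\gamma_2(\mathcal P^\circ,W_2).$$

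*Proof.* Put $\xi_p=F(p,U)-m(p)$, and let $(G_{p,i})$ be the centered Gaussian array with the covariance of $(\xi_{p,i})$. The central limit theorem and boundedness in $L^2$ give $w(F)=E\max_{p,i}|G_{p,i}|$. We adjoin $\xi=0$ and $G=0$ for $\delta_0$.

For the lower bound, take independent copies $G^{(1)},\dots,G^{(d)}$ of the array, and set $H_p=\sum_iG^{(i)}_{p,i}$. Then $E\max_pH_p\le d\,w(F)$. If $p^\circ$ denotes the centered version of $p$, we also have
$$E(H_p-H_q)^2=E|\xi_p-\xi_q|_2^2\ge W_2(p^\circ,q^\circ)^2.\tag{3}$$
Since $\gamma_2$ increases with the metric, Talagrand's theorem gives the lower bound.

For the upper bound, take nearly optimal partitions of $\mathcal P^\circ$, ending in singletons. Their cells form a tree. Choose a distribution in each cell, with $\delta_0$ at the root. Generate one random vector for each cell, drawing a child's vector, given its parent's, from an optimal $W_2$ coupling. A tree has no cycles, so these requirements are compatible. Let the seed be the whole collection of vectors, and let $F(p,U)$ be $m(p)$ plus the vector at the leaf of $p^\circ$.

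Extend the Gaussian array to all cells. There are at most $d2^{2^n}$ coordinate increments along edges entering level $n$. Those on the path to $p^\circ$ have standard deviation at most $\operatorname{diam}A_{n-1}(p^\circ)$. For $s\ge2$, a union bound shows that, with probability at least $1-C2^{-s^2}$, every such increment at every level has absolute value at most
$$s\sqrt{\ln(2d)}\;2^{n/2}\operatorname{diam}A_{n-1}(p^\circ).$$
Sum along each path and integrate over $s$. □

## 5 Examples

**Normal families.** Consider the distributions $\mathcal N(0,A^2)$ with $0\preceq A\preceq I$. The inequality of Araki and Yamagami (1981) bounds the $W_2$ distance between two of them below by $\|A-A'\|_F/\sqrt2$. For a standard Gaussian matrix $G$, the maximum of $\operatorname{tr}(AG)$ is the sum of the positive eigenvalues of $(G+G^\top)/2$. Its expectation has order $d^{3/2}$.

Applying Theorem 8 to finite subfamilies gives $\liminf\sqrt N\mu_N\ge c\sqrt d$ for every exact sampler. The usual sampler $AU$, with $U$ standard normal, has $\mu_N\le\sqrt{d/N}$. It is therefore asymptotically optimal up to an absolute constant.

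**The plane.** *Every exact sampler on $[0,1]^2$ has $\sqrt N\kappa_N\to\infty$.* The cause is the divergence familiar from optimal matching (Ajtai et al., 1984).

Let $e_k(z)=2\cos(\pi k_1z_1)\cos(\pi k_2z_2)$ for $1\le k_1,k_2\le K$. With independent standard normal $g_k$, put
$$\Phi=\sum_k\frac{g_ke_k}{\pi|k|},\qquad Z_p=\int\Phi\,dp,\qquad v_K=\sum_k\frac1{\pi^2|k|^2}.$$
For densities at most 2 on the square, $\int\varphi\,d(p-q)\le\sqrt2\,\|\nabla\varphi\|_2W_2(p,q)$ (Loeper, 2006). By duality, $E(Z_p-Z_q)^2\le2W_2(p,q)^2$.

Take a finite family of such densities and an independent standard normal vector $g$. By (3), the process $H_p+\langle g,m(p)\rangle$ has $L^2$ increments at least $W_2(p,q)$. The Sudakov-Fernique inequality then gives
$$E\max_pZ_p\le C\big(1+\liminf\sqrt N\kappa_N\big).$$
Since $\Phi$ is finite dimensional, this extends to the supremum over all densities at most 2.

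The density $1+\frac12(\operatorname{sgn}\Phi-\int\operatorname{sgn}\Phi)$ gives $Z_p=\frac12\int|\Phi|$. The pointwise variance of $\Phi$ is at most $4v_K$ and integrates to $v_K$. Hence $E\int|\Phi|\ge c\sqrt{v_K}$, which tends to infinity with $K$.

**VC dimension two.** Call a family $H$ of subsets of $[n]$ *linear* if distinct members share at most one point. Let $\Theta$ contain a separate copy of $[n]$ for each $n$ and each linear $H$. Let $\mathcal A$ consist of the members of all the $H$, each in its own copy. No three points are shattered. Nevertheless, *for every exact sampler and every $N$, almost surely*
$$\sup_p\sup_{A\in\mathcal A}|\tilde p(A)-p(A)|=1.$$

Let $p_H$ be uniform on the copy belonging to $H$. Call an $N$-tuple of seeds *$n$-good* if no linear $H$ on $[n]$ has a member of size at most $N$ that contains all the samples $F(p_H,U_j)$. A tuple that is not $n$-good has error at least $1-N/n$. So it suffices to show that the probability of being $n$-good tends to zero. Suppose instead that it is at least $\alpha>0$ for arbitrarily large $n$.

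Draw seeds $V_1,\dots,V_n$. For such large $n$, with probability at least $\alpha/4$, at least a fraction $\alpha/2$ of the index tuples in $[n]^N$ give $n$-good seeds.

Independently draw $M=\lceil n^{3/2}\rceil$ uniform tuples from $[n]^N$. Discard each tuple whose set of entries shares two points with that of another, and let $H$ consist of the remaining sets. The expected number discarded is at most $M^2N^4/n^2=O(n)$. With probability $1-o(1)$, at most $n\ln n$ are discarded. Given $H$, the map $j\mapsto F(p_H,V_j)$ is a uniformly random function, so with probability $1-o(1)$ its fibers have size at most $\ln n$.

Condition on seeds with at least a fraction $\alpha/2$ of good index tuples, and fix any map $[n]\to[n]$ with fibers this small. The images of the good tuples fill at least a fraction $\alpha'=\alpha/(2\ln^Nn)$ of $[n]^N$. By Chernoff's bound, at least $\alpha'M/2>n\ln n$ of the drawn tuples are such images, except with probability $e^{-\alpha'M/8}=o(n^{-n})$. A union bound covers all $n^n$ maps. With positive probability, some retained tuple is therefore the image of $n$-good seeds under $F(p_H,\cdot)$, which is a contradiction.

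## 6 Summary

When each sample is computed from its own seed, common randomness has optimal error of order $N^{-1/d}$ in every fixed dimension $d\ge3$. This holds both uniformly over distributions and, in the worst case, along contractive iterations. On the binary cube the sample size must be exponential in the dimension. For a finite family, minimax risk gives a finite-sample lower bound on grids, and chaining in Wasserstein distance gives the best asymptotic error of the mean up to factors depending on $d$.

The results have three limitations. First, the exact logarithmic factor in dimension two remains open. Second, our contractions are constructed for the purpose. They rule out a dimension-free guarantee based on the Lipschitz condition alone, but they do not show that the Blahut-Arimoto map itself fails. Third, our MCMC lower bounds concern independent runs, and do not cover the successive states of one long chain. Some restriction on joint sampling is necessary, since a procedure that knows $p$ and generates all $N$ points together could first choose their discrepancy by inversion from one common uniform variable.
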